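# Mixed Poisson diffusion models beyond the training exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed Poisson diffusion model (MPDM) generates an image by accumulating photons up to a large exposure $T$. Its usual training requires clean images, whereas photon-limited instruments only provide counts at a smaller exposure $a$. We study the cost of bridging this gap, for arbitrary priors whose support is covered by $M$ ellipsoids at the noise scale of exposure $T$. For two such priors, the total variation distances between their count distributions satisfy
$$\mathrm{TV}_T\le 5M\,\mathrm{TV}_a^{\,ca/T}.$$
The constant $c>0$ is absolute: it does not depend on the dimension, the intensities or $M$. No exponent larger than $a/T$ is possible.

For priors of bounded total intensity in dimension $d$, it follows that $\tilde O(d)\,(M/\varepsilon)^{O(T/a)}$ count images suffice to learn the MPDM up to exposure $T$ with error $\varepsilon$. Lower bounds show that the exponent has the right order in $1/\varepsilon$, and is within a factor $\log(T/a)$ of the right order in $M$. We also give an explicit sampler that extends a sufficiently accurate model from $[0,a]$ to $[0,T]$ without retraining. For each fixed ratio $T/a$, its cost and the inverse of the accuracy it requires are polynomial. It also performs posterior sampling, up to exposure $T$, for Poisson denoising.

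## 1 Introduction

Diffusion models need not be driven by Gaussian noise. Following Chen and Zhou (2023), Pellerin, Durmus, Berger and Barat (2026) develop generative models based on mixed Poisson processes. An image $X\sim\pi$ emits photons, and the counts at exposure $t$ are $Z_t\sim\mathrm{Pois}(tX)$. The process $\mathbf Z$ has stochastic intensity $K^\pi_t(Z_{t-})$, where $K_t^\pi(z)=\mathbb E[X\mid Z_t=z]$ is the Poisson denoiser. One learns this denoiser, simulates $\mathbf Z$ up to a large exposure $T$, and returns $Z_T/T$.

These models are intended for emission tomography and astronomy, where clean images are not observed. The experiments of Pellerin et al. (2026) use simulated ones. Real training data are counts at an exposure $a$ set by the dose or the observation time. Counts suffice to train the denoiser on $[0,a]$ (Krull et al., 2024), but a model stopped at time $a$ only generates images as noisy as its training set.

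In this work, we ask how far past $a$ the model can be continued. Identifiability is not the obstacle, since the law of $Z_a$ determines $\pi$. The question is one of stability. For a single pixel it goes back to Good and Toulmin (1956), and it is handled by analytic continuation of a generating function. Applied pixel by pixel, that method loses a factor exponential in the dimension. Moment methods avoid this loss for priors with $M$ atoms, but their exponents deteriorate with $M$. We show that both losses can be avoided.

The paper makes three contributions. All concern priors whose support is covered by $M$ noise-scale ellipsoids (Definition 1).

- In Section 2, we prove a *dimension-free stability inequality* between exposures (Theorem 1). It follows from an explicit formula that approximates the likelihood at exposure $T$ by a linear combination of likelihoods at exposures below $a$ (Theorem 2).
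- We then bound the *number of count images* needed to learn an MPDM up to exposure $T$, from above and from below (Theorems 3 and 4). The upper bound is nearly linear in the dimension. The exponent of the accuracy is linear in $T/a$.
- In Section 3, we turn the formula into a *training-free sampler* for the prior and for the Poisson denoising posterior. It only queries a model trained on $[0,a]$ (Theorem 5).

**Notation.** We write $\mathrm{MPP}(\pi)$ for the law of $\mathbf Z$, $p^\pi_t$ for the law of $Z_t$, and $\mathrm{TV}_t(\pi,\pi')=\frac12\|p_t^\pi-p_t^{\pi'}\|_1$. Given $Z_t$, the arrival times are independent and uniform on $[0,t]$. Hence $\mathrm{TV}_t$ is also the distance between the path laws on $[0,t]$, and it is non-decreasing in $t$. Throughout, $\rho=T/a\ge1$ and $\varepsilon\in(0,1)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Complex powers and logarithms are principal.

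## 2 Extrapolation of mixed Poisson processes

The statements of this section are proved in Appendices B and C.

### 2.1 Stability and learning from counts

**A class of priors.** Some restriction on the prior is necessary, as Theorem 4 will show. We only restrict its support.

**Definition 1.** For an integer $M\ge2$, let $\mathcal P(M,T)$ be the set of probability measures on $\mathbb R_+^d$ supported on a union of at most $M$ sets of the form
$$\mathsf E(\mu)=\Big\{x\in\mathbb R_+^d:\ T\sum_{i=1}^d\frac{(x_i-\mu_i)^2}{\mu_i}\le\log M\Big\},\qquad \mu\in(0,\infty)^d .$$

The centres are unknown. There is no assumption of separation, minimum weight or smoothness.

**Example 1.** Every prior with at most $M$ atoms belongs to $\mathcal P(M,T)$.

Next, let $F:[0,1]^r\to\mathbb R_+^d$ have coordinates $F_i$ that are $l_i$-Lipschitz for the supremum norm. Every distribution on the image of $F$ belongs to $\mathcal P(M,T)$ with $M=\max(2,\lceil 2T\sum_il_i\rceil^r)$. To see this, divide the cube into subcubes of side at most $1/(2T\sum_il_i)$. On each, take $\mu_i$ slightly above the maximum of $F_i$, so that $(x_i-\mu_i)^2/\mu_i\le\mu_i-x_i$.

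**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $d\ge1$, $0<a\le T$ and $\pi,\pi'\in\mathcal P(M,T)$,*
$$\mathrm{TV}_T(\pi,\pi')\le 5M\,\mathrm{TV}_a(\pi,\pi')^{\,ca/T}.$$

**An extrapolation formula.** Counts are integers, so a sample path does not depend analytically on the exposure. We therefore keep the photons fixed and vary a weight attached to each of them.

A *record* is a finite sequence of photons $(\tau_l,i_l,U_l)$, each with an arrival time, a pixel and a mark in $[0,1]$. A *reference* $\nu=(\nu_\tau^i)$ is a bounded predictable function of the record, and possibly of an independent random seed, that is bounded away from zero along each path. Under $\mathbb P_\nu$, photons arrive at pixel $i$ with intensity $\nu_\tau^i$ and receive uniform marks.

A *window* is a bounded measurable function $s:[0,1]\to\mathbb C$, and we write $\bar s=\int_0^1s(u)\,\mathrm du$. For a horizon $t\le T$, define
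$$L_s(x)=\exp\Big(-\bar s\int_0^t(\|x\|_1-\|\nu_\tau\|_1)\,\mathrm d\tau\Big)\prod_{\tau_l\le t}\Big(1+s(U_l)\Big(\frac{x_{i_l}}{\nu^{i_l}_{\tau_l}}-1\Big)\Big).\tag{1}$$
For $s\equiv1$ we write $L(x)$. This is the likelihood ratio of the Poisson process of rate $x$ with respect to $\mathbb P_\nu$. For $0\le s\le1$, the quantity $L_s(x)$ is the likelihood ratio of an experiment that can be simulated from counts at exposure $\bar st$ (Lemma 1).

We use the windows
$$s_\xi(u)=(1+\xi u)^{-3/2}.$$
They satisfy $s_0\equiv1$, and $\bar s_\xi T\le a$ for real $\xi\ge2\rho$.

**Theorem 2.** *Let $\eta\in(0,1]$. There are $N\le C\rho\log(M/\eta)$ nodes $\xi_j\in[2\rho,C\rho]$ and real weights $\omega_j$, depending only on $(\rho,M,\eta)$, such that*
$$\sum_{j=1}^N|\omega_j|\le(M/\eta)^{C\rho}$$
*and, for every $d$, every $\pi\in\mathcal P(M,T)$, every reference $\nu$ and every $t\le T$,*
$$\mathbb P_\nu\Big(\int\Big|L(x)-\sum_{j=1}^N\omega_jL_{s_{\xi_j}}(x)\Big|\,\pi(\mathrm dx)>\eta\Big)\le\eta.$$

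The weights are given in (7). Two features of the proof explain the result.

First, for complex $\xi$, the mean of $|L_{s_\xi}(x)|$ can be exponentially large when $x$ is far from $\nu$, although its typical value is small. We use fractional moments to capture the typical value. This is where the covering number enters in place of the dimension.

Second, the windows are dilates of one function, so the logarithm of the typical value is nearly proportional to $-\operatorname{Re}(1/\xi)$. The continuation can therefore use almost a whole half-plane, which gives the exponent $1/\rho$.

**Error bounds.** Consider priors in $\mathcal P(M,T)$ supported on $\{\|x\|_1\le R\}$. Let $n^\star$ be the least $n$ for which some estimator, given $n$ independent copies of $Z_a$, is within total variation $\varepsilon$ of $p_T^\pi$ with probability at least $2/3$, for every such prior.

**Theorem 3.** *We have*
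$$n^\star\le d\log(2+adR)\,(M/\varepsilon)^{C\rho}.$$
*The bound is attained by an estimator that returns a prior $\hat\pi$ with $\mathrm{TV}_T(\hat\pi,\pi)\le\varepsilon$.*

**Theorem 4.** *Assume $aR\ge128\rho\log(M/\varepsilon)$.*

1. *If $\varepsilon\le1/400$ and $M\ge256\rho^2\log(1/\varepsilon)$, then $n^\star\ge\frac13\varepsilon^{-\rho/3}$.*
2. *If $\varepsilon\le1/3$, $M\ge\rho\ge C$ and $d\ge\log M$, then $n^\star\ge\frac13M^{c\rho/\log\rho}$.*

*Moreover, for every $\rho$, Theorem 1 fails if its exponent is replaced by a number larger than $a/T$, even if $5M$ is replaced by any polynomial in $M$.*

In the range of part 1, if also $M\le1/\varepsilon$ and $d\log(2+adR)\le\varepsilon^{-\rho}$, the two theorems give
$$\log n^\star\asymp\frac Ta\log\frac1\varepsilon .$$
More generally, any fixed multiple of the training exposure can be reached with polynomially many images.

**Remark 1.** Let $A$ be a non-negative matrix with no zero row and with column sums at most one. By the Cauchy–Schwarz inequality, $A$ maps $\mathsf E(\mu)$ into $\mathsf E(A\mu)$. Our upper bounds therefore apply to the law of $AX$. In tomography, they concern generating high-dose sinograms from a training set of low-dose ones. They make no claim about inverting $A$.

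### 2.2 Related work and comparison with Gaussian diffusion models

**Gaussian diffusion models.** Theorem 1 is uniform in the intensities, so it passes to the high-count limit.

**Corollary 1.** *Let $\pi$ and $\pi'$ each be supported on $M$ Euclidean balls of $\mathbb R^d$ of radius $\sqrt{(\log M)/T}$, and let $\gamma_t=\mathrm N(0,\mathrm I_d/t)$. For $0<a\le T$,*
$$\mathrm{TV}(\pi*\gamma_T,\pi'*\gamma_T)\le5M\,\mathrm{TV}(\pi*\gamma_a,\pi'*\gamma_a)^{\,ca/T}.$$

**Related works.** Extrapolating Poisson counts by a signed linear formula is the idea of Good and Toulmin (1956). For the number of unseen species, Orlitsky, Suresh and Wu (2016) established the logarithmic extrapolation range. Polyanskiy and Wu (2019) obtained the sharp exponent by complex analysis. These results concern functionals of a one-dimensional mixing distribution.

The closest dimension-free results that we know are for population recovery (Moitra and Saks, 2013; De, Saks and Tang, 2016; Polyanskiy, Suresh and Wu, 2017). They recover point probabilities of a distribution on the Boolean cube from corrupted samples. Here the latent points are continuous and unseparated, and the target is the whole distribution in total variation.

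For finite Gaussian mixtures, Doss et al. (2023) show that estimating the mixing distribution itself has a rate whose exponent is of order $1/M$. Gatmiry, Kelner and Lee (2024) use a covering assumption similar to Definition 1, and Do and Dao (2026) give a polynomial-time density estimator for finite mixtures. Both estimate the density at the observed noise level. Fathallah (2026) studies minimax estimation of a univariate Poisson mixing density.

Generative models trained on noisy data are studied by Daras, Dimakis and Daskalakis (2024) for Gaussian noise and by Krull et al. (2024) for photon counts. Kruse, Baldassari and Dokmanić (2026) give a framework that includes Poisson observations. To our knowledge, no earlier result gives a Hölder estimate between exposures, in total variation, with an exponent independent of $d$ and $M$ and a prefactor polynomial in $M$ alone.

Two of our tools are classical. One is Carleman's method of analytic continuation with a damping factor. The other is the combination of fractional moments with a change of measure, as in Derrida et al. (2009). The second lower bound uses moment matching by dimension counting, in the spirit of Regev and Vijayaraghavan (2017).

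## 3 Sampling and Poisson inverse problems

**Training from counts.** A model on $[0,a]$ is a predictable intensity $k^\theta$. The likelihood of a path $Y$ on $[0,t]$, with photons $(\tau_l,i_l)$, is
$$\mathcal L^\theta(Y)=\exp\Big(-\int_0^t\|k^\theta_\tau\|_1\,\mathrm d\tau\Big)\prod_l[k^\theta_{\tau_l}]_{i_l}.$$
Let $\mathscr D_{\mathrm e}(x,y)=\sum_i\big(x_i\log(x_i/y_i)-x_i+y_i\big)$. The excess of the corresponding training loss of Pellerin et al. (2026) is
$$\mathscr R=\int_0^a\mathbb E\,\mathscr D_{\mathrm e}\big(K^\pi_t(Z_t),k_t^\theta\big)\,\mathrm dt .$$
This equals the Kullback–Leibler divergence of the true path law from that of the model. It can therefore be minimised without clean images: give uniform arrival times to the observed photons and maximise the likelihood.

One *model evaluation* returns $\mathcal L^\theta(Y)$ and the intensity at the end of $Y$. For a time-discretised model, it costs one denoiser call per grid point.

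**The sampler.** We apply Theorem 2 with the sampler's own intensity as the reference.

Given a record on $[0,t]$ and a window $0\le s\le1$, a *thinning* keeps photon $l$ with probability $s(U_l)$ and multiplies the arrival times by $\bar s$. It produces a path $Y$ on $[0,\bar st]$ and the factor
$$\Omega=\exp\Big(\bar s\int_0^t\|\nu_\tau\|_1\,\mathrm d\tau\Big)\Big/\prod_{l\text{ kept}}\nu^{i_l}_{\tau_l}.$$

**Algorithm 1 (extrapolated MPDM).** Set $\eta=c\varepsilon/(TR)$ and $h=\eta/R$. Take $(\xi_j,\omega_j)$ from Theorem 2 and $J$ from Appendix D.

1. Draw $\Theta$ uniformly on $[0,1]$ and set $t_n=(n-\Theta)h$ for $n\ge1$. On $[0,t_1]$, emit marked photons with intensity $\nu=(\eta R/d)\mathbf 1$.
2. At each time $t_n<T$:
   - For each $j$, draw $J$ independent thinnings of the current record with window $s_{\xi_j}$. Average the vectors $\Omega\,\mathcal L^\theta(Y)\,(1,k^\theta(Y))\in\mathbb R^{1+d}$, where $k^\theta(Y)$ is the intensity at the end of $Y$.
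   - Combine these averages with the weights $\omega_j$, and call the result $(\hat L,\hat V)$.
   - Let $\hat K$ minimise $\|\hat Lv-\hat V\|_1$ over $\{v\ge0,\ \|v\|_1\le R\}$.
   - Until time $\min(t_{n+1},T)$, emit marked photons with intensity $\nu=\hat K+(\eta R/d)\mathbf 1$.

When $\hat L\ne0$, a minimiser is the positive part of $\hat V/\hat L$, scaled down if its norm exceeds $R$.

**Poisson denoising.** Let $y\sim\mathrm{Pois}(bX)$ with $0<b<T$, where $b$ may exceed $a$, and let $\pi^y$ be the posterior. Given $Z_b=y$, the process $(Z_{b+t}-y)_{t\ge0}$ has law $\mathrm{MPP}(\pi^y)$. This is the identity behind the PDPS algorithm of Pellerin et al. (2026).

In the *conditional version* of Algorithm 1, the record on $[0,b]$ consists of the photons of $y$, with independent uniform times and marks. The intensity $\nu$ is computed as before, but photons are only emitted after time $b$.

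**Theorem 5.** *Let $\pi\in\mathcal P(M,T)$ be supported on $\{\|x\|_1\le R\}$, with $TR\ge1$, and set $\Gamma=MTR/\varepsilon$. Assume that*
$$\|k^\theta\|_1\le R\qquad\text{and}\qquad\mathscr R\le\Gamma^{-C\rho}.$$
*Then Algorithm 1 makes at most $d\,\Gamma^{C\rho}$ model evaluations, all within $[0,a]$, and the following hold.*

1. *The law of its output is within total variation $\varepsilon$ of $\mathrm{MPP}(\pi)$ on $[0,T]$.*
2. *In the conditional version, the law of the photons emitted after time $b$ is within total variation $2\varepsilon$ of $\mathrm{MPP}(\pi^y)$ on $[0,T-b]$, on average over $y\sim p_b^\pi$.*

The proof is in Appendix D. It assumes no regularity of the learned denoiser.

## 4 Conclusion

For priors with a small covering number, counts at one exposure stably determine the MPDM at any fixed multiple of that exposure, in every dimension. The Hölder exponent is of order $a/T$, and the continuation can be computed from a trained model.

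Several questions remain open. Our absolute constants are very large, so Algorithm 1 is not a practical method as it stands. The estimator of Theorem 3 uses exhaustive search. Theorem 5 takes the training accuracy as a hypothesis, and has the photon budget $TR$ in the base of its bound. Finally, at constant accuracy, a factor $\log(T/a)$ separates the upper and lower exponents of $M$.

## A Background on marked counting processes

Fix a reference $\nu$ and a horizon $t\le T$. For a predictable function $f=f_\tau(i,u)$, write
$$\langle f\rangle=\int_0^t\sum_i\int_0^1f_\tau(i,u)\,\nu_\tau^i\,\mathrm du\,\mathrm d\tau,\qquad \mathcal E(f)=\mathrm e^{-\langle f-1\rangle}\prod_{\tau_l\le t}f_{\tau_l}(i_l,U_l).$$
With this notation, $L_s(x)=\mathcal E(1+s(x/\nu-1))$.

We use two standard facts, for $f\ge0$ with $\langle f\rangle<\infty$ almost surely (Jacod, 1975; Brémaud, 1981). First, $\mathbb E_\nu\mathcal E(f)\le1$. Second, if $f\nu$ is bounded, then $\mathcal E(f)$ is the density with respect to $\mathbb P_\nu$ of the process with intensity $f\nu$.

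Let $\mathcal L^x$ be the path likelihood for the constant intensity $x$, and let $\mathcal L^\pi=\int\mathcal L^x\pi(\mathrm dx)$. All path likelihoods on a given interval are densities with respect to one $\sigma$-finite measure, written $\mathrm dY$.

**Lemma 1.** *Let $0\le s\le1$ with $\bar s>0$. Let $(Y,\Omega)$ be a thinning, and set $\ell(x)=\Omega\mathcal L^x(Y)$.*

1. *$\mathbb E_\nu[\ell(x)\mid\text{record, seed}]=L_s(x)$. Also, $\mathbb E_\nu[\Omega F(Y)]=\int F(Y)\,\mathrm dY$ for every $F\ge0$.*
2. *$\mathbb E_\nu|\int L_s\,\mathrm d(\pi-\pi')|\le2\,\mathrm{TV}_{\bar st}(\pi,\pi')$.*
3. *$\mathbb E_\nu[L_s(x)^2/L_s(\mu)]\le M$ for every $x\in\mathsf E(\mu)$.*

*Proof.* Averaging $\ell(x)$ over the independent decisions to keep each photon gives (1).

Now regard "kept" or "discarded" as an additional mark. Under $\mathbb P_\nu$, the two kinds of photons have intensities $s\nu$ and $(1-s)\nu$. Hence $\ell(x)$ is the density of the law $\mathbb Q_x$ under which these intensities are $sx$ and $(1-s)\nu$. Under $\mathbb Q_x$, the path $Y$ is a Poisson process of rate $x$ on $[0,\bar st]$. Taking $x=\mathbf 1$ and integrating $F/\mathcal L^{\mathbf 1}$ proves the second identity.

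Under $\mathbb Q_x$, the record is obtained from $Y$ by a Markov kernel that does not depend on $x$. The kernel stretches time by $1/\bar s$, draws marks with density $s/\bar s$, and adds the discarded photons with intensity $(1-s)\nu$. The resulting record has density $L_s(x)$. Parts 2 and 3 follow from the data processing inequality, since
$$\int\frac{(\mathcal L^x)^2}{\mathcal L^\mu}\,\mathrm dY=\exp\Big(\bar st\sum_i\frac{(x_i-\mu_i)^2}{\mu_i}\Big)\le M.\qquad\square$$

## B Extrapolation: proofs of Theorems 1 and 2

For $w\in\mathbb C$, let $\phi(w)=\min(|w-1|,|w-1|^2)$. For $r\ge0$ and $s\in\mathbb C$,
$$\min(|s|,|s|^2)\,\phi(r)\le\phi(1+s(r-1))\le\max(|s|,|s|^2)\,\phi(r).\tag{2}$$

**Definition 2.** Let $\kappa\in(0,1/4]$. A window $s$ is *$\kappa$-dissipative* if $|s|\le2$ and, for every $r\ge0$, the function $w(u)=1+s(u)(r-1)$ satisfies
$$\int_0^1\big[\operatorname{Re}w-1-\log\max(|w|,\kappa)\big]\,\mathrm du\ \ge\ \kappa\,\phi(r)\int_0^1|s|\,\mathrm du.$$

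The property is preserved when $\kappa$ decreases.

### B.1 Fractional moments

**Lemma 2.** *Let $s$ be $\kappa$-dissipative and $\pi\in\mathcal P(M,T)$. With $q=c\kappa^2$,*
$$\mathbb E_\nu\Big(\int|L_s|\,\mathrm d\pi\Big)^q\le M^{C/\kappa}.$$

*Proof.* Fix one ellipsoid $\mathsf E(\mu)$ and a point $x$ in it. Define the predictable functions
$$r=\frac{\mu_i}{\nu^i_\tau},\qquad w=1+s(r-1),\qquad v=1+s\Big(\frac{x_i}{\nu_\tau^i}-1\Big),\qquad m=\max(|w|,\kappa).$$
Only $v$ depends on $x$. Set $S=\int_0^1|s|\le2$ and $\Delta=\langle\phi(r)\rangle$. Expanding the definition of $\mathcal E$ gives the identity
$$|L_s(x)|^q=\mathcal E(|v|m^{q-1})^q\,\mathcal E(m^q)^{1-q}\,\mathrm e^{I_1+qI_2},\tag{3}$$
where
$$I_1=\big\langle m^q-1-q(\operatorname{Re}w-1)\big\rangle,\qquad I_2=\big\langle m^{q-1}(|v|-m)-\operatorname{Re}(v-w)\big\rangle.$$
We bound $I_1+qI_2$ along every path.

*The term $I_1$.* For $q\le1/2$,
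$$m^q-1\le q\log m+q^2(\log m)^2\max(1,\sqrt m).$$
Moreover, $(\log m)^2\max(1,\sqrt m)\le C\phi(w)/\kappa$. Indeed, if $|w-1|\le1/2$, then $m=|w|$ and $|\log m|\le2|w-1|$. Otherwise the left side is at most $C(1/\kappa+|w|)$, while $\phi(w)\ge|w-1|/2\ge1/4$.

Dissipativity and (2) now give
$$I_1\le-q\kappa S\Delta+Cq^2\kappa^{-1}S\Delta\le-\tfrac12q\kappa S\Delta,$$
provided $q=c\kappa^2$ with $c$ small enough.

*The term $I_2$.* Let $\chi_i=|x_i-\mu_i|/\sqrt{\mu_i}$, so that $\nu|v-w|=|s|\chi_i\sqrt{r\nu}$.

Suppose first that $|r-1|\le1/4$. Then $|w-1|\le1/2$ and $m=|w|$. We have
$$|v|-|w|\le\frac{\operatorname{Re}(\bar w(v-w))}{|w|}+\frac{|v-w|^2}{2|w|},$$
so the integrand of $I_2$ is at most $C(|w-1||v-w|+|v-w|^2)$.

Suppose next that $|r-1|>1/4$. Then the integrand is at most $(1+1/\kappa)|v-w|$, and $r\le C\phi(r)$.

In both cases, $\nu$ times the integrand is at most $C\kappa^{-1}|s|\big(\chi_i\sqrt{\nu\phi(r)}+\chi_i^2\big)$. Since $t\sum_i\chi_i^2\le\log M$, the Cauchy–Schwarz inequality gives
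$$I_2\le C\kappa^{-1}S\big(\sqrt{\Delta\log M}+\log M\big)\le\tfrac12\kappa S\Delta+C\kappa^{-3}\log M.$$

*Conclusion.* We have shown that $I_1+qI_2\le C\kappa^{-1}\log M$. By (3),
$$\Big(\int_{\mathsf E(\mu)}|L_s|\,\mathrm d\pi\Big)^q\le M^{C/\kappa}\Big(\int_{\mathsf E(\mu)}\mathcal E(|v|m^{q-1})\,\mathrm d\pi\Big)^q\,\mathcal E(m^q)^{1-q}.$$
By Hölder's inequality and $\mathbb E_\nu\mathcal E(\cdot)\le1$, the right side has expectation at most $M^{C/\kappa}$. Sum over the ellipsoids, using the subadditivity of $y\mapsto y^q$. $\square$

### B.2 A half-plane of dissipative windows

For a small absolute constant $\beta\in(0,10^{-4}]$, define
$$\varphi(y)=\beta y+(\beta y)^{5/6}+\frac{\log y}{100},\qquad \xi(\zeta)=\varphi(\zeta+2)-\varphi(3),\qquad\operatorname{Re}\zeta\ge-1.$$
Then $\xi(1)=0$ and $\operatorname{Re}\xi(\zeta)\ge-\varphi(3)\ge-0.02$. It follows that $s_{\xi(\zeta)}(u)$ is analytic in $\zeta$ and has modulus at most $1.1$.

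**Lemma 3.** *If $\beta$ is small enough, then for all $\operatorname{Re}\zeta\ge-1$ the window $s_{\xi(\zeta)}$ is $\kappa$-dissipative with $\kappa=c(1+|\zeta|)^{-1/6}$.*

*Proof.* **Step 1: a wide region.** We show that there is $C_1\ge1$ with the following property. If $\xi\ne0$ and $\operatorname{Re}\xi\ge C_1|\xi|^{1/2}$, then $s_\xi$ is dissipative with $\kappa=c\operatorname{Re}\xi/|\xi|$.

For $\operatorname{Re}z\ge0$, let $g(z)=(1+z)^{-3/2}$ and $w(z)=1+(r-1)g(z)$. Then $|\arg g|\le3\pi/4$, and $|g|<1$ except at $z=0$.

If $r\ge1$, then $w$ avoids $(-\infty,0]$ and $|w|\ge1/\sqrt2$. If $r<1$, then $\operatorname{Re}w>0$ for $z\ne0$, and $|w|\ge r$, so that $|1-g|\le|w|+r\le2|w|$. The function $1-g$ vanishes only at $0$, where its zero is simple, and it tends to $1$ at infinity. In all cases, therefore,
$$|w(z)|\ge c\min(1,|z|).\tag{4}$$

The function $\psi=w-1-\log w$ is analytic for $\operatorname{Re}z>0$. It has at most a logarithmic singularity at $0$, and it is $O(|z|^{-3})$ at infinity. Rotating the contour gives
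$$\int_0^\infty\psi(\xi u)\,\mathrm du=\frac{D(r)}\xi,\qquad D(r)=\int_0^\infty\psi(z)\,\mathrm dz.$$
On the positive axis, $\psi\ge c\phi(w)$. Restricting the last integral to $[0,1]$ and using (2) gives $D(r)\ge c\phi(r)$.

For $|z|\ge1$, (4) and (2) give $|\psi(z)|\le C\phi(w)\le C|z|^{-3/2}\phi(r)$. Since $|\xi|\ge1$, we obtain, for $C_1$ large enough,
$$\int_0^1\operatorname{Re}\psi(\xi u)\,\mathrm du\ge\phi(r)\Big(c\,\frac{\operatorname{Re}\xi}{|\xi|^2}-\frac C{|\xi|^{3/2}}\Big)\ge\frac c2\,\phi(r)\frac{\operatorname{Re}\xi}{|\xi|^2}.$$

Replacing $|w|$ by $\max(|w|,\kappa)$ lowers this integral by $\int_0^1\log_+(\kappa/|w(\xi u)|)\,\mathrm du$. This correction vanishes unless $r<1/4$, in which case $\phi(r)>1/2$. By (4), it is at most $C\kappa\phi(r)/|\xi|$ when $\kappa$ is below a small constant. Finally, $\int_0^1|s_\xi|\le C/|\xi|$. The claim follows.

**Step 2: near the real axis.** Suppose that $\operatorname{Re}\xi\ge-0.02$, $|\operatorname{Im}\xi|\le0.02$ and $|\xi|\le C_2$. Then $s=s_\xi$ satisfies $|s|\le1.1$ and $|\operatorname{Im}s|\le\operatorname{Re}s/10$. Also, $\operatorname{Re}s$ is bounded below in terms of $C_2$.

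Put $y=(r-1)\operatorname{Re}s\ge-1.1$. The integrand in Definition 2 is at least
$$f(y)=y-\log\max\Big(\sqrt{(1+y)^2+y^2/100},\ \tfrac14\Big).$$
For $y\ge-1.1$, we have $y+\log4>0$ and
$$\mathrm e^{2y}-(1+y)^2=(\mathrm e^y-1-y)(\mathrm e^y+1+y)\ge0.3y^2\cdot0.2.$$
Hence $f(y)>0$ for $y\ne0$. The function $f$ is continuous, with $f(y)\sim0.495y^2$ at $0$ and $f(y)\sim y$ at infinity. Thus $f(y)\ge c\min(|y|,y^2)$. It follows that $s_\xi$ is dissipative with a constant depending only on $C_2$.

**Step 3: the map $\xi(\zeta)$.** Let $v=\beta(\zeta+2)$. If $|v|>10^{-3}$, then, since $\cos(5\pi/12)>1/4$,
$$\operatorname{Re}\xi\ge H_0+\tfrac14|v|^{5/6},\qquad|\operatorname{Im}\xi|\le2|v|+2,\qquad H_0=\frac{\log(10^{-3}/\beta)}{100}-0.02.$$
Fix $\beta$ small enough that these inequalities force $\operatorname{Re}\xi\ge C_1|\xi|^{1/2}$. They also give $\operatorname{Re}\xi/|\xi|\ge c(1+|v|)^{-1/6}$, so Step 1 applies.

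If $|v|\le10^{-3}$, then $|\operatorname{Im}\xi|\le0.0042+\pi/200<0.02$, and $|\xi|$ is bounded in terms of $\beta$. Step 2 applies. $\square$

### B.3 Proof of Theorem 2

Set $\Lambda=\log(M/\eta)$, $F_x(\zeta)=L_{s_{\xi(\zeta)}}(x)$ and $\Phi(\zeta)=\int|F_x(\zeta)|\,\pi(\mathrm dx)$. For each record, $F_x$ is analytic and bounded on $\operatorname{Re}\zeta\ge-1$, uniformly over the bounded support of $\pi$. Moreover, $F_x(1)=L(x)$.

**Growth on the imaginary axis.** We claim that, with probability at least $1-\eta$,
$$\log\Phi(\mathrm iy)\le C\Lambda\sqrt{1+|y|}\qquad\text{for all }y\in\mathbb R.\tag{5}$$
The function $\Phi$ is an integral of moduli of analytic functions, so $\log\Phi$ is subharmonic. Hence so is $\Phi^q$, for every $q>0$.

For $n\in\mathbb Z$, let $\mathsf R_n=[-1,1]+\mathrm i[n-2,n+2]$. On $\mathsf R_n$, Lemmas 2 and 3 apply with $\kappa_n=c(1+|n|)^{-1/6}$ and $q_n=c\kappa_n^2$. The mean value inequality on unit discs gives
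$$\mathbb E_\nu\sup_{|y-n|\le1}\Phi(\mathrm iy)^{q_n}\le\mathbb E_\nu\int_{\mathsf R_n}\Phi^{q_n}\le8M^{C/\kappa_n}.$$
Apply Markov's inequality with failure probability $\eta/(4(1+|n|)^2)$, and take a union bound over $n$. Since $(q_n\kappa_n)^{-1}\le C\sqrt{1+|n|}$, this proves (5).

**Interpolation.** Let $Q=3\rho/\beta$, $\zeta_j=Q(1+j/N)$ and $\xi_j=\xi(\zeta_j)$, for $1\le j\le N$. Then $2\rho\le\xi_j\le C\rho$. Define
$$B(\zeta)=\prod_{j=1}^N\frac{\zeta_j-\zeta}{\zeta_j+\zeta},\qquad G(\zeta)=\exp\big(-C_3\Lambda(\sqrt{\zeta+2}-\sqrt3)\big),\tag{6}$$
and
$$\omega_j=\frac{B(1)\,G(\zeta_j)}{(1-\zeta_j)\,B'(\zeta_j)}.\tag{7}$$
Consider the function
$$\frac{B(1)\,G(\zeta)\,F_x(\zeta)}{(\zeta-1)\,B(\zeta)}$$
on the right half-plane. Its residue at $1$ is $F_x(1)$, and its residue at $\zeta_j$ is $-\omega_jF_x(\zeta_j)$. Its integral over large semicircles tends to zero because of the factor $G$. On the imaginary axis, $|B|=1$ and $|\zeta-1|\ge1$. The residue theorem, followed by integration in $x$, gives
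$$\int\Big|F_x(1)-\sum_j\omega_jF_x(\zeta_j)\Big|\,\pi(\mathrm dx)\le B(1)\int_{\mathbb R}|G(\mathrm iy)|\,\Phi(\mathrm iy)\,\mathrm dy.$$

We have $\operatorname{Re}\sqrt{2+\mathrm iy}\ge c\sqrt{1+|y|}$. For $C_3$ large enough, the last integral is therefore at most $\mathrm e^{C\Lambda}$ on the event (5). Also, $B(1)\le\mathrm e^{-N/(2Q)}$. Taking $N=\lceil CQ\Lambda\rceil$ makes the error at most $\eta$.

**Size of the weights.** We have $0<B(1)G(\zeta_j)\le1$ and $\zeta_j-1\ge Q/2$. In addition,
$$|B'(\zeta_j)|=\frac1{2\zeta_j}\prod_{l\ne j}\frac{|\zeta_l-\zeta_j|}{\zeta_l+\zeta_j}\ge\frac{(j-1)!\,(N-j)!}{4Q\,(4N)^{N-1}}\ge\frac{C^{-N}}Q.$$
Hence $\sum_j|\omega_j|\le C^N\le(M/\eta)^{C\rho}$. $\square$

### B.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $\bar\pi=(\pi+\pi'+\delta_{\mathbf 1})/3$. Take $t=T$ and $\nu_\tau=K^{\bar\pi}_\tau(Z_{\tau-})$. This is a reference, and $\mathbb P_\nu$ is $\mathrm{MPP}(\bar\pi)$ with uniform marks (Pellerin et al., 2026, Section 2.1).

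The variable $W=\int L\,\mathrm d(\pi-\pi')$ is the density of $\mathrm{MPP}(\pi)-\mathrm{MPP}(\pi')$ with respect to $\mathbb P_\nu$. Thus $|W|\le3$ and $\mathbb E_\nu|W|=2\,\mathrm{TV}_T$.

Apply Theorem 2 to $\pi$ and to $\pi'$. Outside an event of probability at most $2\eta$,
$$|W|\le2\eta+\sum_j|\omega_j|\,\Big|\int L_{s_{\xi_j}}\,\mathrm d(\pi-\pi')\Big|.$$
Since $\bar s_{\xi_j}T\le a$, Lemma 1 gives
$$\mathrm{TV}_T\le4\eta+(M/\eta)^{C\rho}\,\mathrm{TV}_a.$$
Choose $\eta=M\,\mathrm{TV}_a^{1/(C\rho+1)}$. If this number exceeds one, the theorem is trivial. If it is zero, let $\eta\to0$ instead. $\square$

*Proof of Corollary 1.* Translate the priors so that their supports and all the centres lie in $\mathbb R_+^d$. Push them forward by $x\mapsto n\mathbf 1+\sqrt n\,x$. The resulting priors belong to $\mathcal P(M,T)$.

Let $U$ be uniform on $[0,1)^d$. Given $x$, the local limit theorem shows that $(Z_t+U-tn\mathbf 1)/(t\sqrt n)$ converges in total variation to $\mathrm N(x,\mathrm I_d/t)$. This transformation preserves total variation distances, because $Z_t$ can be recovered from its output. Apply Theorem 1 and let $n\to\infty$, using dominated convergence. $\square$

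## C Learning from counts: proofs of Theorems 3 and 4

### C.1 Upper bound

We use the minimum distance estimator (Devroye and Lugosi, 2001, Chapters 6 and 7). Given a finite family $\mathcal F$ and $n$ samples from $p$, it returns $\hat p\in\mathcal F$ such that, with probability at least $2/3$,
$$\mathrm{TV}(\hat p,p)\le3\min_{p'\in\mathcal F}\mathrm{TV}(p',p)+C\sqrt{\log(2|\mathcal F|)/n}.$$

Fix $\delta\in(0,1)$ and a prior $\pi$ in the class, with centres $\mu^1,\dots,\mu^M$. Write $p_x=\mathrm{Pois}(ax)$ and $p_*=M^{-1}\sum_lp_{\mu^l}$. On the support of $\pi$, we have $\sum_zp_x(z)^2/p_*(z)\le M^2$.

Take $m=\lceil M^2/\delta^2\rceil$ independent draws $X_l\sim\pi$. The Cauchy–Schwarz inequality with weight $p_*$ gives
$$\mathbb E\Big\|p_a^\pi-\frac1m\sum_lp_{X_l}\Big\|_1\le\frac M{\sqrt m}\le\delta.$$
Rounding each coordinate of each $X_l$ down to a multiple of $\delta/(ad)$ changes the mixture by at most $\delta$ in total variation.

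The laws $p_a^\pi$ therefore have a $2\delta$-net of cardinality at most $(1+adR/\delta)^{dm}$. They also have a $4\delta$-net, of no larger cardinality, whose elements come from priors in the class.

With $n=C\delta^{-2}dm\log(2+adR/\delta)$, the minimum distance estimator on this net returns $\hat\pi\in\mathcal P(M,T)$ with $\mathrm{TV}_a(\hat\pi,\pi)\le13\delta$. Take $13\delta=(\varepsilon/5M)^{\rho/c}$ and apply Theorem 1. $\square$

### C.2 Lower bounds

Rescale so that $a=1$ and $T=\rho$. Suppose that two priors in the class satisfy $\mathrm{TV}_T>2\varepsilon$. A successful estimator then distinguishes them with error probabilities at most $1/3$, so $n^\star\ge1/(3\,\mathrm{TV}_a)$.

In both constructions, unused coordinates are set to zero. The corresponding coordinates of the centres are taken positive and arbitrarily small.

**Part 1.** Let $0<b\le1/4$, $D\ge3$ and $\alpha=2\rho D/b$. Consider the complex measure $\mathrm e^{\mathrm ibx}\gamma(\mathrm dx)$, where $\gamma$ is the Gamma law with shape $\alpha$ and rate $b$. Its Poisson mixture at exposure $t$ is
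$$z\longmapsto\binom{\alpha+z-1}{z}\frac{b^\alpha t^z}{(t+b-\mathrm ib)^{\alpha+z}}.$$
By the negative binomial series, the $\ell^1$ norm of this sequence is $f(t)^{-\alpha}$, where
$$f(t)=\frac{|t+b-\mathrm ib|-t}b=1+\frac b{|t+b-\mathrm ib|+t+b}.$$
We have $\log f(\rho)\le b/(2\rho)$ and $\log f(1)\ge b/(2+4b)$. The norm is thus at least $\mathrm e^{-D}$ at exposure $\rho$, and at most $\mathrm e^{-\rho D/(1+2b)}$ at exposure $1$.

Take the real or the imaginary part of the measure, whichever has the larger norm at exposure $\rho$. Restrict it to $[0,4\alpha/b]$, and subtract a multiple of $\delta_0$ to make its mass zero.

The removed tail has $\gamma$-mass at most $2^\alpha\mathrm e^{-2\alpha}\le\mathrm e^{-\alpha}$. The mass of the original measure has modulus $2^{-\alpha/2}$. The two modifications therefore have total norm at most $3\cdot2^{-\alpha/2}\le\mathrm e^{-\rho D}/6$.

The resulting signed measure has mass zero and norm at most $2$. It equals $\pi-\pi'$ for two probability measures on $[0,8\rho D/b^2]$, and
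$$\mathrm{TV}_T(\pi,\pi')\ge\mathrm e^{-D}/6,\qquad\mathrm{TV}_a(\pi,\pi')\le\mathrm e^{-\rho D/(1+2b)}.$$
By Example 1, both priors belong to $\mathcal P(M,T)$ once $M\ge\lceil16\rho^2D/b^2\rceil$.

Take $b=1/4$ and $\mathrm e^{-D}=18\varepsilon\le\sqrt\varepsilon$. This proves part 1. Taking instead $b$ small and $D\to\infty$ proves the last assertion of Theorem 4.

**Part 2.** Let $m=\lfloor\log M/\log\rho\rfloor$ and $b=\lfloor\rho/672^2\rfloor$. Both are positive integers, and $m\le d$.

A Euclidean ball of radius $10\sqrt m$ in $\mathbb R^m$ has volume at most $42^m$. The cube $[0,\sqrt{\rho b}]^m$ therefore contains $(16b)^m\le M$ points whose mutual distances exceed $10\sqrt m$. Write these points as $\sqrt{\rho x}$, coordinatewise, with $x\in[0,b]^m$.

Consider the constant function, together with the functions $\mathrm e^{-\|x\|_1}x^z$ for $z\in\mathbb N^m$ and $\|z\|_1\le4bm$. Their number is at most $1+(14b)^m<(16b)^m$. Some non-zero signed measure on our points annihilates all of them. After scaling, it equals $\pi-\pi'$ for two probability measures with disjoint supports.

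At exposure $1$, the two count laws agree on $\{\|z\|_1\le4bm\}$. Hence
$$\mathrm{TV}_a\le\mathbb P(\mathrm{Pois}(bm)>4bm)\le\mathrm e^{-bm}.$$
At exposure $\rho$, given $X=x$, we have $\mathbb E\|\sqrt{Z_\rho}-\sqrt{\rho x}\|_2^2\le m$. Nearest-point decoding thus fails with probability at most $1/25$, and $\mathrm{TV}_T\ge23/25$. Since $bm\ge c\rho\log M/\log\rho$, part 2 follows. $\square$

## D Algorithmic details

### D.1 Tails of the thinning weights

The averages in Algorithm 1 involve unbounded variables. The next lemma shows that polynomially many draws suffice.

**Lemma 4.** *Let $s=s_\xi$ with real $\xi\ge2$, and let $\pi\in\mathcal P(M,T)$. Set $\bar\ell=\int\ell\,\mathrm d\pi$ and $\bar L_s=\int L_s\,\mathrm d\pi$. For $\gamma\in(0,1]$ and $H=(M/\gamma)^C$,*
$$\mathbb E_\nu\big[\bar\ell\ \mathbf 1\{\bar\ell>H,\ \bar L_s\le1/\gamma\}\big]\le4\gamma.$$

*Proof.* We first show that, for a small absolute constant $\vartheta\in(0,1/8]$ and every $x$,
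$$\mathbb E_\nu\big[\ell(x)^{1+\vartheta}L_s(x)^{-1/2}\big]\le1.\tag{8}$$
Let $r=x_i/\nu^i_\tau$ and $w=1+s(r-1)$. After averaging over the thinning, the variable in (8) becomes
$$\mathcal E\big((1-s+sr^{1+\vartheta})w^{-1/2}\big)\,\mathrm e^{\langle f\rangle},$$
where
$$f=-\tfrac12(\sqrt w-1)^2+s\big[r(r^\vartheta-1)w^{-1/2}-\vartheta(r-1)\big].$$
It suffices to check that $\int_0^1f\,\mathrm du\le0$ for every $r\ge0$.

Restricting to $u\le1/\xi$ shows that the first term of $f$ has integral at most $-c\phi(r)/\xi$.

For the second term, suppose first that $r\le2$. Since $w-1$ has the sign of $r-1$, the bracket is at most $r(r^\vartheta-1)-\vartheta(r-1)\le\vartheta(r-1)^2$. If $r>2$, then $w^{-1/2}\le(sr)^{-1/4}$ and $r^\vartheta-1\le C\vartheta r^{1/4}$. In both cases, the second term is at most $C\vartheta s^{3/4}\phi(r)$. As $\int_0^1s^{3/4}\le8/\xi$, inequality (8) holds for $\vartheta$ small enough.

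Now let $\mathbb Q$ be the law obtained by drawing $X\sim\pi$ and then the thinned record from $\mathbb Q_X$, as in Lemma 1. The expectation to be bounded equals $\mathbb Q(\bar\ell>H,\ \bar L_s\le1/\gamma)$.

Let $L_*=M^{-1}\sum_lL_s(\mu^l)$, where the $\mu^l$ are the centres. Each of the four variables
$$\frac{\bar\ell}{\ell(X)},\qquad\frac{\ell(X)^\vartheta}{L_s(X)^{1/2}},\qquad\frac{L_s(X)}{M^2L_*},\qquad\frac{L_*}{\bar L_s}$$
has $\mathbb Q$-expectation at most one. The first and last are ratios of probability densities. The second is covered by (8), and the third by part 3 of Lemma 1.

With $\mathbb Q$-probability at least $1-4\gamma$, all four are at most $1/\gamma$. If in addition $\bar L_s\le1/\gamma$, then $\bar\ell\le\gamma^{-1}(M\gamma^{-5/2})^{1/\vartheta}\le H$. $\square$

### D.2 Proof of Theorem 5

Set $W=\max(N,\sum_j|\omega_j|)$ and $\gamma=\eta/W$. Take $H$ from Lemma 4, and let $J=\lceil(d+1)H^2/\gamma^2\rceil$. The number of model evaluations is at most $(T/h+1)NJ\le d\,\Gamma^{C\rho}$.

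Include $\Theta$ and the randomness of all the thinnings in the seed. The intensity $\nu$ of the algorithm is then a reference, and the output has law $\mathbb P_\nu$. The thinnings at time $t_n$ use a fresh part of the seed, independent of the record so far. The lemmas therefore apply at horizon $t_n$, conditionally on $\Theta$.

At that horizon, write $\bar L=\int L\,\mathrm d\pi$ and $K=K^\pi_{t_n}(Z_{t_n})$, with $K=0$ if $\bar L=0$. Bayes' rule gives $\int xL(x)\,\pi(\mathrm dx)=\bar LK$. Define
$$e_n=\big\|(R\hat L,\hat V)-\bar L\,(R,K)\big\|_1.$$
We split this error into three contributions.

**Extrapolation error.** By Theorem 2, outside an event of probability $\eta$,
$$\Big\|\bar L\,(R,K)-\sum_j\omega_j\int(R,x)\,L_{s_{\xi_j}}(x)\,\pi(\mathrm dx)\Big\|_1\le2R\eta.$$

**Monte Carlo error.** Fix $j$ and write $s=s_{\xi_j}$. With the exact model, one thinning would contribute the vector $V=\int(R,x)\,\ell(x)\,\pi(\mathrm dx)$. It satisfies $\|V\|_1\le2R\bar\ell$, and its conditional mean is $\int(R,x)L_s(x)\,\pi(\mathrm dx)$.

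Split $V$ according to whether $\bar\ell\le H$, and apply Lemma 4 to the remainder. On the event $\{\bar L_s\le1/\gamma\}$, the $\ell^1$ error of the average of $J$ draws has expectation at most
$$2RH\sqrt{(d+1)/J}+16R\gamma\le18R\gamma.$$
By Markov's inequality, these $N$ events all hold outside a set of probability $N\gamma\le\eta$. After weighting by $|\omega_j|$ and summing, the contribution is at most $18R\eta$.

**Denoiser estimation error.** Put $\tau=\bar st_n\le a$. By Lemma 1 and Pinsker's inequality, replacing the exact model by the learned one changes $V$, in expected $\ell^1$ norm, by
$$\int\big\|\mathcal L^\theta\,(R,k_\tau^\theta)-\mathcal L^\pi\,(R,K_\tau^\pi)\big\|_1\,\mathrm dY\le2R\sqrt{2\mathscr R}+\mathbb E\big\|k^\theta_\tau-K^\pi_\tau(Z_\tau)\big\|_1.$$
The last expectation is under $\mathrm{MPP}(\pi)$.

Multiply by $h$, sum over $t_n<T$, and average over $\Theta$. This turns the sum into an integral over $[0,T]$. For non-negative vectors of norm at most $R$, we have $\|x-y\|_1^2\le2R\,\mathscr D_{\mathrm e}(x,y)$. Since $\bar s\ge c/\rho$ and $TR\ge1$, the integral is at most
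$$2TR\sqrt{2\mathscr R}+\sqrt{2TR\,\mathscr R/\bar s}\le C\,TR\sqrt{\rho\mathscr R}.$$
Under the hypothesis on $\mathscr R$, this bound multiplied by $W$ is at most $\eta TR$.

Combining the three contributions gives
$$\mathbb E_\nu\sum_{t_n<T}h\min(R,e_n)\le C\eta TR.\tag{9}$$

**From intensities to path laws.** For every $v\ge0$ with $\|v\|_1\le R$,
$$\big\|(\hat Lv-\hat V)-\bar L(v-K)\big\|_1\le e_n.$$
Apply this at $v=\hat K$ and at $v=K$, and use the minimality of $\hat K$. We get $\bar L\|\hat K-K\|_1\le2e_n$, and therefore
$$\min(1,\bar L)\,\|\nu-K\|_1\le2\min(R,e_n)+\eta R,\tag{10}$$
where $\nu$ is the intensity used after $t_n$.

Couple the generated record with the true marked process interval by interval, using the same seed. Use a maximal coupling for as long as the two records agree.

On the interval after $t_n$, both total intensities are at most $2R$. Two or more photons thus occur with probability at most $C(hR)^2$. On an interval of length $h'\le h$, the densities of exactly one photon are $\nu\,\mathrm e^{-h'\|\nu\|_1}$ and $\mathbb E[X\mathrm e^{-h'\|X\|_1}\mid Z_{t_n}]$. In $\ell^1$ norm, they are within $ChR^2$ of $\nu$ and $K$ respectively. The conditional probability of a first disagreement is therefore at most $h\|\nu-K\|_1+C(hR)^2$.

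On the event of agreement up to $t_n$, the law of the seed and the common record is dominated by both marginals. Its density with respect to $\mathbb P_\nu$ is thus at most $\min(1,\bar L)$. The initial interval contributes at most $2hR$. By (9), (10) and $hR=\eta$, the total probability of disagreement is at most $C\eta TR\le\varepsilon$. This proves part 1, including for the joint law of the seed and the record.

**Posterior sampling.** In the conditional version, the seed and the record on $[0,b]$ have their true joint law. By part 1, this law is within $\varepsilon$ of their law under $\mathbb P_\nu$. Both versions of the algorithm use the same kernel after time $b$. The complete record is therefore within $\varepsilon$ of $\mathbb P_\nu$, and within $2\varepsilon$ of the true process.

The output and the true process have the same marginal $p_b^\pi$ for $y$. Their total variation distance is then the average over $y$ of the distances between their conditional laws. This proves part 2. $\square$
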